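# Optimal Control of Stationary Doubly Diffusive Flows with Large Data: Second Order Conditions without Elliptic Regularity and Sharp Error Estimates at Nonsingular Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study box-constrained distributed control of a stationary doubly diffusive flow with temperature-dependent viscosity in two and three dimensions. Viscosity and buoyancy are $C^2$ with bounded derivatives, and the data may be large. On any bounded open set, with any $H^1$ boundary datum, we prove that positivity of the Hessian on the critical cone of a stationary point implies quadratic growth in $L^2$. Under a constraint qualification the converse also holds. Elliptic regularity is replaced by a maximum norm bound for temperature variations, which follows from Hardy's inequality.

A discrete form of this bound gives solvability and convergence of an upwind Crouzeix–Raviart optimality system near nonsingular points satisfying the second order condition, on Lipschitz polyhedra with quasi-uniform meshes. If the domain and the boundary datum admit $H^{3/2+\delta}$ regularity, the $L^2$ control error is $O(h)$ for piecewise constant controls with constant bounds, and $O(h^{1+2\delta})$ for the variational discretization. The rate known before was $h^{1/2+\delta}$, for small data. For $\delta<1/2$ we show that the exponent $1+2\delta$ cannot be raised.

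## 1. Introduction

This article concerns the problem

$$\min\ J=\tfrac12\|u-u_d\|_0^2+\tfrac12\|y-y_d\|_0^2+\tfrac\lambda2\|U\|_0^2 \tag{1.1}$$

for the system

$$\begin{aligned}\mathbf K^{-1}u+(u\cdot\nabla)u-\operatorname{div}(\nu(T)\nabla u)+\nabla p&=F(y)+U,\quad \operatorname{div}u=0&&\text{in }\Omega,\\ -\operatorname{div}(D\nabla y)+(u\cdot\nabla)y&=0&&\text{in }\Omega,\\ u=0,\qquad y&=y^D&&\text{on }\Gamma=\partial\Omega,\end{aligned}\tag{1.2}$$

with controls in

$$\mathcal U_{ad}=\{U\in L^2(\Omega)^d:\ a_j\le U_j\le b_j\ \text{a.e.},\ j=1,\dots,d\}.$$

The unknowns are the velocity $u$, the pressure $p$, and the pair $y=(T,S)$ of temperature and concentration. The bounds $a_j\le b_j$ and the targets $u_d,y_d$ lie in $L^2$, and $\lambda>0$. A control may have several states, so the minimization runs over states and controls together.

### 1.1. Assumptions

In Sections 2–4, $\Omega$ is any bounded open subset of $\mathbb R^d$, $d=2,3$. The boundary datum is a function $y^D\in H^1(\Omega)^2$, and the boundary condition means $y-y^D\in H_0^1(\Omega)^2$. On a Lipschitz domain this allows all data in $H^{1/2}(\Gamma)^2$. Without loss of generality $y^D$ is harmonic.

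The functions $\nu:\mathbb R\to\mathbb R$ and $F:\mathbb R^2\to\mathbb R^d$ are $C^2$ with bounded first and second derivatives, and $0<\nu_1\le\nu\le\nu_2$. The matrix field $\mathbf K^{-1}$ is measurable, bounded, symmetric and nonnegative. The constant $2\times2$ matrix $D$ is positive definite but need not be symmetric.

### 1.2. Related works

The closest work is that of Tushar, Khan and Mohan [1], which builds on the analysis of (1.2) in [2, 3]. They assume small data and work with states in $H^{3/2+\delta}$. For $C^3$ coefficients they extend the method of Tröltzsch and Wachsmuth [4] and obtain quadratic growth in $L^{4/3}$ from a coercivity condition involving strongly active sets [1, Theorem 4.3]. They also obtain the rate $h^{1/2+\delta}$ for both control discretizations, assuming an $L^3$ bound on the discrete velocity gradients [1, Theorem 7.2 and Section 7.2.1]. They leave two questions open: the removal of smallness, and the second order convergence seen in their computations.

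Regularity in $H^{3/2+\delta}$ is a real restriction. It excludes general $H^{1/2}$ boundary data, and it can fail for the Laplacian on $C^1$ domains [5].

For the Navier–Stokes equations with constant viscosity, second order conditions and error estimates at nonsingular solutions are due to Casas, Mateos and Raymond [6]; see [7] for the case $\lambda=0$. Vexler [8] recently proved no-gap conditions for semilinear elliptic equations with possibly singular linearizations. In these works the principal part does not depend on the state. They therefore do not meet the main difficulty of (1.2): the adjoint equation contains $\nu'(T)\nabla u:\nabla\varphi$, which a priori lies only in $L^1$.

### 1.3. Main contributions and outline

Our starting point is that variations of $y$ are bounded, even when $y$ is not (Section 2). This holds on every bounded open set and in the presence of cross-diffusion. It leads to the following results.

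1. **Second order conditions (Theorem 4.2).** Under the assumptions of Section 1.1 alone, positivity on the critical cone of a stationary point gives quadratic growth in $H^1\times H^1\times L^2$. Under a constraint qualification, which holds at every nonsingular state, this positivity is also necessary for the growth. The theorem contains [1, Theorem 4.3].

2. **Convergence (Theorem 7.1(a)).** On Lipschitz polyhedra with quasi-uniform meshes, near a nonsingular point satisfying the second order condition, the discrete optimality system has solutions and these converge. The boundary datum need only be in $H^{1/2}(\Gamma)^2$, and no $L^3$ bound on discrete gradients is assumed. We claim no rate in this generality.

3. **Rates (Theorem 7.1(b)).** If in addition $H^{3/2+\delta}$ regularity is available, the $L^2$ control error is $O(h)$ for piecewise constants with constant bounds, and $O(h^{1+2\delta})$ for the variational discretization. The latter is $O(h^2)$ on convex domains with $y^D\in H^2$.

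4. **Sharpness (Theorem 8.1).** For $\delta<1/2$ the exponent $1+2\delta$ is best possible. The order $h^{3/2+\delta}$ anticipated in [1, Section 7.2.1] fails on an L-shaped domain.

The scheme is that of [1], with two corrections to its adjoint equation explained in Section 6. Sections 3 and 4 treat the optimality conditions. Sections 5–7 treat the discrete state equation, adjoint equation and control problem.

Several tools are borrowed. Once differentiability is established, the optimization arguments follow the pattern of [6, 8, 9]. The discrete stability argument is in the tradition of Schatz [10] and Brezzi, Rappaz and Raviart [11], and the $L^2$ estimates use Aubin–Nitsche duality. Other sources are named where they are used.

### 1.4. Notations

We write $\|\cdot\|_t$ for the $H^t(\Omega)$ norm and $\|\cdot\|_\infty$ for the maximum norm. The symbol $(f,g)$ denotes $\int_\Omega f\cdot g$ whenever the product is integrable. Constants $C,c>0$ never depend on the mesh size. We often use the following consequence of dominated convergence.

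**(DC)** If $m_n$ is bounded in $L^\infty$, $m_n\to m$ in measure, and $g_n\to g$ in $L^2$, then $m_ng_n\to mg$ in $L^2$.

## 2. The governing equation

Set
$$X=\{v\in H_0^1(\Omega)^d:\operatorname{div}v=0\},\qquad H=H_0^1(\Omega)^2,\qquad H_\infty=H\cap L^\infty,\qquad Z=X\times H.$$
Let $c(w,a,b)=((w\cdot\nabla)a,b)$. Then $c(w,a,a)=0$ for $w\in X$ and $a\in H_0^1$. Throughout we write $z=(u,y)$, $z_d=(u_d,y_d)$, $\psi=(v,\chi)$ and $e=(\zeta,\mu)$, and $\mu_1$ is the temperature component of $\mu$. Define

$$A(z;\psi)=(\nu(T)\nabla u,\nabla v)+(D\nabla y,\nabla\chi)+c(u,z,\psi)+(\mathbf K^{-1}u-F(y),v).$$

A weak solution of (1.2) is a $z\in(0,y^D)+Z$ with $A(z;\psi)=(U,v)$ for all $\psi\in Z$. The formal linearization is

$$\begin{aligned}A'(z)(e,\psi)={}&(\nu(T)\nabla\zeta+\nu'(T)\mu_1\nabla u,\nabla v)+(D\nabla\mu,\nabla\chi)\\&+c(u,e,\psi)+c(\zeta,z,\psi)+(\mathbf K^{-1}\zeta-F'(y)\mu,v).\end{aligned}$$

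In [1] the product $\mu_1\nabla u$ is controlled through extra integrability of $\nabla u$. We bound $\mu$ instead, using an elementary potential estimate in the spirit of Wente's inequality.

**Lemma 2.1 (Maximum norm bound).** For $w\in H_0^1(\Omega)$ and $g\in L^2(\Omega)$, the solution $\theta\in H_0^1(\Omega)$ of $-\Delta\theta=wg$ satisfies
$$\|\theta\|_1+\|\theta\|_\infty\le C\|w\|_1\|g\|_0.$$

*Proof.* The $H^1$ bound follows from $H_0^1\subset L^4$. By density we may then assume $w,g\in C_c^\infty(\Omega)$. Let $P=\Phi*|wg|$, where $\Phi(x)=1/(4\pi|x|)$ if $d=3$ and $\Phi(x)=\frac1{2\pi}\log(\operatorname{diam}\Omega/|x|)$ if $d=2$. Then $P\in C^1(\mathbb R^d)$, $P\ge0$ in $\Omega$, and $-\Delta P=|wg|$. Testing with $(\pm\theta-P)^+\in H_0^1(\Omega)$ gives $|\theta|\le P$.

For $x\in\Omega$ we have $P(x)\le\|\Phi(x-\cdot)w\|_0\|g\|_0$. If $d=3$, Hardy's inequality
$$\int|w(x')|^2|x-x'|^{-2}\,dx'\le4\|\nabla w\|_0^2$$
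finishes the proof. If $d=2$, use $\|\Phi(x-\cdot)\|_{L^4(\Omega)}\le C$. ∎

For $u\in X$, the operator $L_u\mu=-D\Delta\mu+(u\cdot\nabla)\mu$ is coercive on $H$, uniformly in $u$. The transport system in (1.2) therefore has the unique solution
$$Y(u)=y^D-L_u^{-1}\big((u\cdot\nabla)y^D\big).$$
If $L_u\mu=wg$, then $-\Delta\mu=D^{-1}(wg-(u\cdot\nabla)\mu)$, and Lemma 2.1 applies to each term. Hence

$$\|L_u^{-1}(wg)\|_{H_\infty}\le C(1+\|u\|_1)\|w\|_1\|g\|_0\qquad(w\in H_0^1(\Omega),\ g\in L^2(\Omega)^2).\tag{2.1}$$

**Lemma 2.2 (The transport system).** The map $u\mapsto Y(u)-y^D$ is $C^\infty$ from $X$ to $H_\infty$, with

$$\mu:=Y'(u)\zeta=-L_u^{-1}\big((\zeta\cdot\nabla)Y(u)\big),\qquad\kappa:=Y''(u)[\zeta]^2=-2L_u^{-1}\big((\zeta\cdot\nabla)\mu\big).\tag{2.2}$$

Moreover,

$$\|Y(\tilde u)-Y(u)\|_1\le C\|\nabla Y(u)\|_0\|\tilde u-u\|_{L^4}.\tag{2.3}$$

If $\zeta_n\rightharpoonup\zeta$ in $X$, then the corresponding $\mu_n,\kappa_n$ are bounded in $L^\infty$ and converge to $\mu,\kappa$ in $H$.

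*Proof.* Operator inversion is smooth, so $Y$ is smooth into $H^1$, and differentiation of the equation gives (2.2). We have $Y(u)-y^D=-L_0^{-1}((u\cdot\nabla)Y(u))$. By (2.1), the right side is a bounded bilinear function of $(u,Y(u))\in X\times H^1$ with values in $H_\infty$. This proves smoothness into $H_\infty$.

Estimate (2.3) follows from $L_{\tilde u}(Y(\tilde u)-Y(u))=-((\tilde u-u)\cdot\nabla)Y(u)$. The last claim follows from (2.1), (2.2) and the compact embedding $X\subset L^4$. ∎

The state equation now reads $N(u)=U$ in $X'$, where
$$\langle N(u),v\rangle=A((u,Y(u));(v,0)).$$

**Lemma 2.3 (The reduced operator).**

(a) $N\in C^2(X,X')$, and $N'(u)$ is the sum of a coercive and a compact operator.

(b) For $u,v\in X$, the form $\zeta\mapsto\langle N''(u)[\zeta]^2,v\rangle$ is weakly sequentially continuous.

(c) If $u_n\rightharpoonup u$ in $X$, then $N(u_n)\rightharpoonup N(u)$. If also $\langle N(u_n),u_n-u\rangle\to0$, then $u_n\to u$ in $X$.

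*Proof.* The map $(u,\theta)\mapsto\nu(T^D+\theta)\nabla u$ is $C^1$ from $X\times L^\infty$ to $L^2$ because $\nu''$ is bounded. It is $C^2$ because, by dominated convergence,
$$\Big\|\sup_{|\tau|\le\varepsilon}|\nu''(T+\tau)-\nu''(T)|\,|\nabla u|\Big\|_0\to0\qquad(\varepsilon\to0).$$
The same argument applies to $F$. Lemma 2.2 and the chain rule give $N\in C^2$. With $z=(u,Y(u))$ and $\mu,\kappa$ from (2.2),

$$\langle N'(u)\zeta,v\rangle=A'(z)((\zeta,\mu),(v,0)),$$

$$\begin{aligned}\langle N''(u)[\zeta]^2,v\rangle={}&\big(2\nu'(T)\mu_1\nabla\zeta+(\nu''(T)\mu_1^2+\nu'(T)\kappa_1)\nabla u,\nabla v\big)\\&+2c(\zeta,\zeta,v)-(F''(y)[\mu]^2+F'(y)\kappa,v).\end{aligned}$$

The form $(\nu(T)\nabla\zeta,\nabla v)+c(u,\zeta,v)$ is coercive. If $\zeta_n\rightharpoonup0$, then $\zeta_n\to0$ in $L^4$, and $\mu_{n,1}\nabla u\to0$ in $L^2$ by Lemma 2.2 and (DC). So the rest of $N'(u)$ is compact. Part (b) follows in the same way; in the first term, $\mu_{n,1}\nabla v$ converges strongly and $\nabla\zeta_n$ weakly.

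In (c), (2.3) and (DC) give $\nu(T_n)\nabla v\to\nu(T)\nabla v$ in $L^2$ for each $v\in X$. This yields the weak convergence, and also
$$\langle N(u_n),u_n-u\rangle\ge\nu_1\|\nabla(u_n-u)\|_0^2+o(1).\qquad∎$$

We call $u$ *nonsingular* if $N'(u)$ is injective. By (a), $N'(u)$ is then an isomorphism. For $z=(u,Y(u))$, $e\in X\times H_\infty$ and $f\in X'$, we record that

$$A'(z)(e,\psi)=\langle f,v\rangle\ \ \forall\psi\in Z\quad\Longleftrightarrow\quad\mu=Y'(u)\zeta,\ \ N'(u)\zeta=f.\tag{2.4}$$

## 3. First order necessary optimality conditions

A pair $(u,U)\in X\times\mathcal U_{ad}$ is *admissible* if $N(u)=U$ in $X'$. We write $J(u,U)$ for the cost with $y=Y(u)$. Local optimality refers to the norm of $X\times L^2$.

**Theorem 3.1 (Existence of an optimal control).** Every control has at least one state, and $J$ attains its minimum over the admissible pairs.

*Proof.* We adapt the small lifting argument of [12, 2]. Let $y^k$ be the componentwise truncation of $y^D$ at level $k$, and let $m\in C_c^\infty(\Omega)$. Put
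$$\tilde y=(y^D-y^k)+(1-m)y^k\in y^D+H.$$
Integrating by parts in the second summand, we obtain for $\chi\in H$
$$|c(u,\tilde y,\chi)|\le C\big(\|\nabla(y^D-y^k)\|_0+\|(1-m)y^k\|_{L^3}\big)\|u\|_1\|\chi\|_1.$$
The bracket can be made arbitrarily small by choosing first $k$ and then $m$. Testing the transport system with $Y(u)-\tilde y$ gives $\|Y(u)\|_1\le\varepsilon\|u\|_1+C_\varepsilon$ for every $\varepsilon>0$. Since $F$ grows at most linearly,

$$\langle N(u),u\rangle\ge c\|u\|_1^2-C.\tag{3.1}$$

By (3.1) and Brouwer's theorem, the Galerkin approximations of $N(u)=U$ have uniformly bounded solutions. By Lemma 2.3(c), a weak limit of these is a state. A minimizing sequence is bounded in $X\times L^2$ by (3.1). Its weak limits are admissible by Lemma 2.3(c), and optimal by weak lower semicontinuity. ∎

Fix an admissible pair $(\bar u,\bar U)$, and put $\bar y=Y(\bar u)$ and $\bar z=(\bar u,\bar y)$.

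**Definition 3.2.** The pair is *stationary* if there is $\bar\varphi\in X$ such that

$$\langle N'(\bar u)\zeta,\bar\varphi\rangle=(\bar u-u_d,\zeta)+(\bar y-y_d,Y'(\bar u)\zeta)\qquad\forall\zeta\in X,\tag{3.2}$$

$$(\bar\gamma,U-\bar U)\ge0\qquad\forall U\in\mathcal U_{ad},\qquad\text{where }\bar\gamma=\lambda\bar U+\bar\varphi.\tag{3.3}$$

Let $\mathcal I_j=\{a_j<\bar U_j<b_j\}$. Let $\mathcal T$ be the cone of all $V\in L^2(\Omega)^d$ with $V_j\ge0$ where $\bar U_j=a_j$ and $V_j\le0$ where $\bar U_j=b_j$. For necessary conditions we use the following qualification.

**(CQ)** If $v\in X$, $N'(\bar u)^*v=0$, and $v_j=0$ a.e. on $\mathcal I_j$ for every $j$, then $v=0$.

It holds whenever $\bar u$ is nonsingular.

**Lemma 3.3 (Admissible curves).** Assume (CQ).

(a) There are bounded linear maps $P_1:X'\to X$ and $P_2:X'\to L^\infty(\Omega)^d$ with $N'(\bar u)P_1f-P_2f=f$ and $(P_2f)_j=0$ outside $\mathcal I_j$.

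(b) Every $(\zeta,V)\in X\times\mathcal T$ with $N'(\bar u)\zeta=V$ is a limit in $X\times L^2$ of pairs $(\zeta_n,V_n)$ with the following property. For each $n$ and small $t\ge0$ there are admissible pairs
$$(u_t,U_t)=(\bar u,\bar U)+t(\zeta_n,V_n)+O(t^2)$$
such that $U_{t,j}=\bar U_j$ on $\{V_j=0\}\setminus\mathcal I_j$.

*Proof.* Let $\mathcal I_j^n=\{a_j+1/n\le\bar U_j\le b_j-1/n\}$. Let $\mathcal W$ be the space of bounded fields whose components vanish outside the sets $\mathcal I_j^n$ for some $n$. The range of $N'(\bar u)$ is closed and of finite codimension, so its sum with $\mathcal W$ is closed in $X'$. By (CQ) this sum has trivial annihilator. Hence a finite-dimensional subspace of $\mathcal W$ complements the range. This gives (a), with $P_2$ taking values in that subspace.

For (b), let $V_j^n$ be the truncation of $V_j$ at level $n$ on $\mathcal I_j^n\cup(\{b_j-a_j\ge1/n\}\setminus\mathcal I_j)$, and zero elsewhere. Then $V^n\to V$ in $L^2$. Put
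$$\zeta_n=\zeta+P_1(V^n-V),\qquad V_n=V^n+P_2(V^n-V),$$
so that $N'(\bar u)\zeta_n=V_n$. Consider the equation
$$N(\bar u+t\zeta_n+P_1f)-(\bar U+tV_n+P_2f)=0.$$
At $(t,f)=(0,0)$ its $f$-derivative is the identity and its $t$-derivative vanishes. The implicit function theorem gives a solution $f(t)=O(t^2)$.

Outside $\mathcal I_j$, the resulting control is $\bar U_j+tV_j^n$. Inside $\mathcal I_j$, it differs from $\bar U_j$ only on a fixed set $\mathcal I_j^{n'}$, and there by $O(t)$ in $L^\infty$. It is thus admissible for small $t\ge 0$. ∎

**Theorem 3.4 (First order necessary condition).** A local minimizer satisfying (CQ) is stationary, and $\bar\varphi$ is unique.

*Proof.* Write $J'$ for the derivative at $(\bar u,\bar U)$. By Lemma 3.3(b), $J'(\zeta,V)\ge0$ whenever $V\in\mathcal T$ and $N'(\bar u)\zeta=V$. Define $\bar\varphi$ by $\langle f,\bar\varphi\rangle=J'(P_1f,P_2f)$.

Given any $(\zeta,V)\in X\times\mathcal T$, apply this inequality to $(\zeta+P_1f,V+P_2f)$ with $f=V-N'(\bar u)\zeta$. We obtain
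$$J'(\zeta,V)+\langle V-N'(\bar u)\zeta,\bar\varphi\rangle\ge0.$$
The choices $V=0$ and $\zeta=0$ give (3.2) and (3.3). Since (3.3) forces $\bar\varphi_j=-\lambda\bar U_j$ on $\mathcal I_j$, uniqueness follows from (CQ). ∎

**Remark 3.5 (Adjoint temperature and concentration).** Put
$$\bar f=\bar y-y_d+F'(\bar y)^\top\bar\varphi-(\nu'(\bar T)\nabla\bar u:\nabla\bar\varphi,\,0)\in L^1(\Omega)^2.$$
Take $f_n\in L^2$ with $f_n\to\bar f$ in $L^1$, and solve $L_{\bar u}^*\eta_n=f_n$ in $H$. By (2.1) and duality,
$$\|w(\eta_n-\eta_m)\|_0\le C\|w\|_1\|f_n-f_m\|_{L^1}\qquad(w\in H_0^1).$$
So $\eta_n$ has a limit $\bar\eta\in L^2_{loc}$, characterized by $w\bar\eta\in L^2$ and $(w\bar\eta,g)=(\bar f,L_{\bar u}^{-1}(wg))$. This is a solution of $L_{\bar u}^*\bar\eta=\bar f$ by duality, as in Stampacchia [13]. By (2.2),
$$c(\zeta,\bar y,\bar\eta)=-(\bar f,\mu),\qquad2c(\zeta,\mu,\bar\eta)=-(\bar f,\kappa).$$
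The first identity turns (3.2) into the adjoint momentum equation of [1, Theorem 3.8].

## 4. Second order optimality conditions

Let $(\bar u,\bar U)$ be stationary. Let $Q$ be the Hessian at this point of the Lagrangian $J(u,U)-\langle N(u)-U,\bar\varphi\rangle$. With $\mu=Y'(\bar u)\zeta$, Remark 3.5 gives

$$\begin{aligned}Q(\zeta,V)={}&\|\zeta\|_0^2+\|\mu\|_0^2+\lambda\|V\|_0^2-2c(\zeta,\zeta,\bar\varphi)-2c(\zeta,\mu,\bar\eta)\\&-\big(2\nu'(\bar T)\mu_1\nabla\zeta+\nu''(\bar T)\mu_1^2\nabla\bar u,\nabla\bar\varphi\big)+(F''(\bar y)[\mu]^2,\bar\varphi).\end{aligned}$$

This is the form $\mathcal L_{ww}$ of [1]. By Lemmas 2.2 and 2.3(b), $Q(\zeta,V)-\lambda\|V\|_0^2$ is weakly sequentially continuous.

For admissible $(u,U)$ put $t^2=\|u-\bar u\|_1^2+\|U-\bar U\|_0^2$. Taylor expansion of the Lagrangian gives

$$J(u,U)-J(\bar u,\bar U)=(\bar\gamma,U-\bar U)+\tfrac12Q(u-\bar u,U-\bar U)+o(t^2).\tag{4.1}$$

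The critical cone is
$$\mathcal C=\{(\zeta,V)\in X\times\mathcal T:\ N'(\bar u)\zeta=V,\ (\bar\gamma,V)=0\}.$$
By (3.3), critical directions satisfy $\bar\gamma_jV_j=0$ a.e. Our second order condition is

$$Q(\zeta,V)>0\qquad\forall(\zeta,V)\in\mathcal C\setminus\{0\}.\tag{SSC}$$

**Lemma 4.1.** Under (SSC) there is $\sigma>0$ such that all admissible pairs with $t$ small satisfy
$$(\bar\gamma,U-\bar U)+Q(u-\bar u,U-\bar U)\ge\sigma t^2.$$

*Proof.* Otherwise there are admissible pairs with $0<t_n\to0$ whose normalized differences $(\zeta_n,V_n)=t_n^{-1}(u_n-\bar u,U_n-\bar U)$ satisfy
$$t_n^{-1}(\bar\gamma,V_n)+Q(\zeta_n,V_n)<1/n.$$
We may assume $(\zeta_n,V_n)\rightharpoonup(\zeta,V)$. We have $V_n\in\mathcal T$, $0\le(\bar\gamma,V_n)\le Ct_n$, and $N'(\bar u)\zeta_n-V_n\to0$ in $X'$. So $(\zeta,V)\in\mathcal C$.

Weak lower semicontinuity gives $Q(\zeta,V)\le0$, hence $(\zeta,V)=0$. Then $\lambda\|V_n\|_0^2=Q(\zeta_n,V_n)+o(1)$, which forces $V_n\to0$. Thus $N'(\bar u)\zeta_n\to0$, and Lemma 2.3(a) gives $\zeta_n\to0$. This contradicts the normalization. ∎

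**Theorem 4.2 (Quadratic growth).** Let the assumptions of Section 1.1 hold.

(a) Suppose $(\bar u,\bar U)$ is stationary and satisfies (SSC). Then there are $\vartheta,\rho>0$ such that every admissible pair with $\|u-\bar u\|_0\le\rho$ satisfies

$$J(u,U)\ge J(\bar u,\bar U)+\vartheta\big(\|u-\bar u\|_1^2+\|Y(u)-\bar y\|_1^2+\|U-\bar U\|_0^2\big).\tag{4.2}$$

(b) Suppose $(\bar u,\bar U)$ is a local minimizer satisfying (CQ). Then $Q\ge0$ on $\mathcal C$. If (4.2) holds near $(\bar u,\bar U)$, then (SSC) holds.

*Proof.* (a) By (2.3) we may omit the term with $Y(u)$. Suppose there are admissible pairs with $u_n\to\bar u$ in $L^2$ and
$$J(u_n,U_n)<J(\bar u,\bar U)+t_n^2/n.$$
By (3.1), $t_n^2\le C(1+J(u_n,U_n))$, so $t_n$ is bounded. Hence $u_n\rightharpoonup\bar u$ in $X$, and $\langle N(u_n),u_n-\bar u\rangle=(U_n,u_n-\bar u)\to0$. Lemma 2.3(c) gives $u_n\to\bar u$ in $X$. The tracking terms therefore converge, and (3.3) yields
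$$\tfrac\lambda2\|U_n-\bar U\|_0^2\le o(1)-\lambda(\bar U,U_n-\bar U)\le o(1)+\langle N(u_n)-N(\bar u),\bar\varphi\rangle\to0.$$
Thus $t_n\to0$. Now (4.1), (3.3) and Lemma 4.1 give $J(u_n,U_n)-J(\bar u,\bar U)\ge\frac\sigma2t_n^2+o(t_n^2)$, a contradiction.

(b) Apply Lemma 3.3(b) to $(\zeta,V)\in\mathcal C$. The function $\bar\gamma_j$ vanishes on $\mathcal I_j\cup\{V_j\ne0\}$, so $(\bar\gamma,U_t-\bar U)=0$. By (4.1),
$$J(u_t,U_t)-J(\bar u,\bar U)=\tfrac{t^2}2Q(\zeta_n,V_n)+o(t^2).$$
Let $t\to0$ and then $n\to\infty$. Local optimality gives $Q(\zeta,V)\ge0$, and (4.2) gives $Q(\zeta,V)\ge2\vartheta(\|\zeta\|_1^2+\|V\|_0^2)$. ∎

**Remark 4.3 (Comparison with [1]).** Under the hypotheses of [1, Theorem 4.3], the state is nonsingular and depends Lipschitz continuously on the control. For $(\zeta,V)\in\mathcal C$, the truncations $V^n$ from Lemma 3.3 vanish on the strongly active sets, and $\bar U+tV^n\in\mathcal U_{ad}$ for small $t>0$. The coercivity condition of [1] therefore passes to the limit and gives $Q(\zeta,V)\ge c\|V\|_{L^{4/3}}^2$. So that condition implies (SSC), and (4.2) strengthens the conclusion of [1] from $L^{4/3}$ to $L^2$.

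If $\bar u$ is nonsingular, then $N$ has a $C^2$ local inverse $U\mapsto u(U)$ on a neighbourhood of $\bar U$ in $X'$. Write $z(U)=(u(U),Y(u(U)))$, and let $\varphi(U)$ solve (3.2) at $z(U)$. We denote by $\mathcal O$ a small closed $L^2$ ball around $\bar U$ on which $N'(u(U))^{-1}$ is bounded. Note that $\mathcal O$ is compact in $X'$.

**Corollary 4.4.** Let $(\bar u,\bar U)$ be stationary and nonsingular, and assume (SSC). If $\mathcal O$ is small enough, then
$$(\lambda U+\varphi(U),U-\bar U)\ge\tfrac\sigma2\|U-\bar U\|_0^2\qquad\forall U\in\mathcal O\cap\mathcal U_{ad}.$$

*Proof.* The function $j(U)=J(u(U),U)$ is $C^2$ with gradient $\lambda U+\varphi(U)$, and $j''(\bar U)[V]^2=Q(N'(\bar u)^{-1}V,V)$. For $V=U-\bar U$ we have $u(U)-\bar u=N'(\bar u)^{-1}V+o(\|V\|_0)$. Hence
$$j'(U)V=(\bar\gamma,V)+Q(u(U)-\bar u,V)+o(\|V\|_0^2),$$
and Lemma 4.1 applies. ∎

## 5. Numerical analysis of the state equation

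From now on $\Omega$ is a Lipschitz polygon or polyhedron and $\bar u$ is nonsingular. The meshes are simplicial, shape-regular and quasi-uniform, of size $h\le1$. All derivatives, including those in $A$, $A'$ and $c$, are taken elementwise.

For convergence rates we use the following condition, where $\delta\in(0,1/2]$ and $s=1/2+\delta$.

**($R_\delta$)** We have $y^D\in H^{1+s}(\Omega)^2$. The homogeneous Dirichlet problems for the Laplace and Stokes operators with load $f\in H^{s-1}$ have solutions satisfying
$$\|\theta\|_{1+s}\le C\|f\|_{s-1},\qquad\|v\|_{1+s}+\|\pi\|_s\le C\|f\|_{s-1}.$$

These shift estimates underlie the regularity used in [1, 2]. They hold with $\delta=1/2$ on convex domains, and otherwise for $\delta$ below a threshold set by the corners and edges [14, 15]. When ($R_\delta$) is not assumed, we use only one regularity fact: on every Lipschitz polygon or polyhedron, the Laplace estimate holds for some $s\in(1/2,1]$ [14].

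### 5.1. The scheme and discrete stability properties

Let $W_h$ consist of the piecewise $H^1$ functions whose jumps have mean zero on interior faces and whose traces have mean zero on boundary faces. The Crouzeix–Raviart space $V_h$ [16] is its piecewise affine subspace. We use the same symbols for vector fields. Let $I_h$ be the piecewise affine interpolant preserving face means, and let $\Pi_0$ be the $L^2$ projection onto piecewise constants. Set
$$X_h=\{v\in V_h^d:\operatorname{div}v=0\},\qquad Z_h=X_h\times V_h^2,\qquad Z_h^D=(0,I_hy^D)+Z_h.$$

After elimination of the pressure, the scheme of [1] seeks $z_h\in Z_h^D$ such that

$$A_h(z_h;\psi):=A(z_h;\psi)+k_h(u_h,z_h,\psi)=(U,v)\qquad\forall\psi\in Z_h.\tag{5.1}$$

The upwind term is a sum over the elements $K$:
$$k_h(w,z,\psi)=\sum_K\int_{\partial K\setminus\Gamma}\min(w\cdot n_K,0)\,(z^{\rm ext}-z)\cdot\psi.$$

We use the quantities
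$$\|w\|_h=\|\nabla w\|_0,\qquad\|w\|_\sharp=\|\nabla w\|_{L^3}+\|w\|_\infty,\qquad|w|_J^2=h^{-1}\sum_E\|[w]\|_{L^2(E)}^2.$$
Here $E$ runs over all faces. On a boundary face, $[w]$ is the trace minus the Dirichlet datum, which is $(0,y^D)$ for states and zero otherwise. The trace and Poincaré inequalities give $|w|_J\le C\|w-w'\|_h$ for discrete $w$ and any $w'\in H^1(\Omega)$ carrying that datum.

For $0\le t\le1$, the standard interpolation estimates are
$$\nabla I_hw=\Pi_0\nabla w,\qquad\|w-I_hw\|_{L^{6/(1+2t)}}\le Ch^t\|w-I_hw\|_h,\qquad\|G-\Pi_0G\|_0\le Ch^t\|G\|_t.$$

Verfürth and Zanotti [17, Section 4.1] construct a linear map $R_h:V_h\to H_0^1$ with $I_hR_h=\mathrm{id}$ and $\|R_hw\|_1\le C\|w\|_h$. Its version for velocities maps $X_h$ into $X$. For $w\in W_h$ put $w^c=R_hI_hw$. Then $I_h(w-w^c)=0$, so

$$\Pi_0\nabla(w-w^c)=0,\qquad\|w-w^c\|_{L^{6/(1+2t)}}\le Ch^t\|w\|_h.\tag{5.2}$$

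We need three consequences.

*Sobolev and inverse estimates.* We have $\|w\|_{L^6}\le C\|w\|_h$ on $W_h$, and hence

$$\|w\|_\sharp\le Ch^{-1/2}\|w\|_h\qquad(w\in V_h).\tag{5.3}$$

Also, $I_h$ is stable in $\|\cdot\|_\infty$ and in $\|\cdot\|_\sharp$.

*Compactness.* A bounded sequence $e_h\in Z_h$ with $h\to0$ has a subsequence with $e_h\to e$ in $L^4$ and $\nabla e_h\rightharpoonup\nabla e$ in $L^2$. Here $e\in Z$ is the weak limit of $e_h^c$.

*Consistency.* Let $\ell(w)=(G,\nabla w)+(g,w)$. If $w\in W_h$ and $\ell(w^c)=0$, then

$$|\ell(w)|\le C\big(\|G-\Pi_0G\|_0+h^t\|g\|_{L^{6/(5-2t)}}\big)\|w\|_h.\tag{5.4}$$

In particular, (5.4) applies when $\ell$ vanishes on $Z$ and $I_hw\in Z_h$.

We now transfer Lemma 2.1 to the mesh. For a functional $\ell$ on $Z_h$, let $\mu_\ell\in V_h^2$ solve $(D\nabla\mu_\ell,\nabla\chi)=\ell(0,\chi)$ for all $\chi\in V_h^2$. Define
$$|||e|||=\|e\|_h+\|\mu\|_\infty,\qquad\|\ell\|_*=\sup_{0\ne\psi\in Z_h}\frac{\ell(\psi)}{\|\psi\|_h}+\|\mu_\ell\|_\infty.$$

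**Lemma 5.1 (Discrete maximum norm bound).** Each of the following conditions implies $\|\ell\|_*\le CM$.

(a) $|\ell(v,\chi)|\le M\|v\|_h$ on $Z_h$.

(b) $|\ell(\psi)|\le Mh^{1/2}\|\psi\|_h$ on $Z_h$.

(c) $|\ell(\psi)|\le\big\||w|\,|\psi|\big\|_0$ on $Z_h$, for some $w\in W_h$ with $\|w\|_h\le M$.

*Proof.* Only the bound on $\|\mu_\ell\|_\infty$ needs proof. In (a), $\mu_\ell=0$. In (b), use (5.3).

In (c), the Riesz representation theorem gives $\ell(0,\chi)=\sum_i(w_ig_i,\chi)$ with $\|g_i\|_0\le1$. The components of $D\mu_\ell$ solve scalar discrete Poisson problems, so it suffices to treat a scalar load $wg$. By (5.2), $\|w-w^c\|_{L^3}\le CMh^{1/2}$, so the load $(w-w^c)g$ falls under (b).

Let $\theta$ and $\theta_h$ be the continuous and discrete solutions with load $f=w^cg$. Then $\|f\|_{L^{3/2}}\le CM$, and $\|\theta\|_\infty\le CM$ by Lemma 2.1. The map $f\mapsto\nabla\theta-\Pi_0\nabla\theta\in L^2$ has norm $O(1)$ on $L^{6/5}$. For some $s>1/2$ it has norm $O(h^s)$ on $L^{6/(5-2s)}\subset H^{s-1}$. By the Riesz–Thorin theorem, its norm on $L^{3/2}$ is $O(h^{1/2})$.

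For $\chi\in V_h$ we have $(\nabla(I_h\theta-\theta_h),\nabla\chi)=(\nabla\theta,\nabla\chi)-(f,\chi)$. So (5.4) with $t=1/2$ gives $\|I_h\theta-\theta_h\|_h\le CMh^{1/2}$. By (5.3),
$$\|\theta_h\|_\infty\le C\|\theta\|_\infty+CM\le CM.\qquad∎$$

**Lemma 5.2 (Upwind terms).** For $w,w',\psi\in V_h$ and $z$ in $Z_h^D$ or $Z_h$,

$$|k_h(w,z,\psi)-k_h(w',z,\psi)|\le C|z|_J\big\||w-w'|\,|\psi|\big\|_0,\tag{5.5}$$

$$|k_h(w,z,\psi)|\le Ch|z|_J\|w\|_\sharp\|\psi\|_h.\tag{5.6}$$

*Proof.* Estimate (5.5) follows from the Cauchy–Schwarz inequality and the inverse trace inequality for the polynomial $(w-w')\otimes\psi$.

For (5.6), the jump $[z]$ has mean zero on each interior face $E$. We may therefore subtract a constant from $\min(w\cdot n,0)\psi$. The oscillation of this function on $E$ is at most $Chm_E$, where
$$m_E=\|\nabla w\|_{L^\infty(\omega_E)}\|\psi\|_{L^\infty(\omega_E)}+\|w\|_{L^\infty(\omega_E)}\|\nabla\psi\|_{L^\infty(\omega_E)}$$
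and $\omega_E$ is the union of the elements adjacent to $E$. So the left side of (5.6) is at most $Ch|z|_J(\sum_Eh^dm_E^2)^{1/2}$. Hölder's inequality and equivalence of norms on affine functions bound the square root by
$$C(\|\nabla w\|_{L^3}\|\psi\|_{L^6}+\|w\|_\infty\|\psi\|_h).\qquad∎$$

### 5.2. Well-posedness of discrete solutions

For $z_h,z_h'\in Z_h^D$ put
$$A'[z_h,z_h']=\int_0^1A'(z_h'+\tau(z_h-z_h'))\,d\tau.$$
Then $A(z_h;\cdot)-A(z_h';\cdot)=A'[z_h,z_h'](z_h-z_h',\cdot)$.

**Lemma 5.3 (Passage to the limit).** Let $z=(u,Y(u))$, let $h\to0$, and suppose $\|z_h-z\|_h+\|z_h'-z\|_h\to0$. Let $e_h\in Z_h$ satisfy $|||e_h|||\le C$. Along a subsequence, $e_h\to e\in X\times H_\infty$ in $L^4$ and
$$A'[z_h,z_h'](e_h,I_h\psi)\to A'(z)(e,\psi)\qquad\forall\psi\in Z.$$
If $e=0$, then also $A'[z_h,z_h'](e_h,e_h)\ge c\|e_h\|_h^2+o(1)$.

*Proof.* Take the subsequence given by compactness. The viscous part of the form is $(m_h\nabla\zeta_h+\mu_{h,1}G_h,\nabla v)$. Here $\nu_1\le m_h\le\nu_2$, $m_h\to\nu(T)$ in measure, and $G_h\to\nu'(T)\nabla u$ in $L^2$ by (DC).

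Since $\mu_h$ is bounded in $L^\infty$, (DC) gives $\mu_{h,1}G_h\to\mu_1\nu'(T)\nabla u$ in $L^2$. Likewise $m_h\nabla I_hv\to\nu(T)\nabla v$. The other terms converge because $e_h\to e$ in $L^4$ and $\nabla e_h\rightharpoonup\nabla e$. If $e=0$, all terms of $A'[z_h,z_h'](e_h,e_h)$ other than the two coercive ones are bounded by $C(\|\mu_{h,1}G_h\|_0+\|e_h\|_{L^4})\to0$. ∎

Let $\mathcal N_h=\{z_h\in Z_h^D:\|z_h-\bar z\|_h\le\varepsilon\}$.

**Lemma 5.4 (Stability).** There is $C$ such that, for all small $\varepsilon$, all $h\le h_0(\varepsilon)$, all $z_h,z_h'\in\mathcal N_h$ and all $e\in Z_h$,

$$|||e|||\le C\|A'[z_h,z_h'](e,\cdot)\|_*,\tag{5.7}$$

$$|z_h|_J+h^{1/2}\|u_h\|_\sharp\le C\varepsilon,\tag{5.8}$$

$$|||z_h-z_h'|||\le C\|A_h(z_h;\cdot)-A_h(z_h';\cdot)\|_*.\tag{5.9}$$

*Proof.* If (5.7) fails, there are sequences with $h,\varepsilon\to0$ and $|||e_h|||=1$ for which $\ell_h=A'[z_h,z_h'](e_h,\cdot)$ satisfies $\|\ell_h\|_*\to0$. By Lemma 5.3, (2.4) and nonsingularity, the limit of $e_h$ is zero. The last assertion of Lemma 5.3 then gives $\|e_h\|_h\to0$.

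With $(\tilde u,\tilde y)=\frac12(z_h+z_h')$ we have
$$(D\nabla\mu_h,\nabla\chi)=\ell_h(0,\chi)-c(\tilde u,\mu_h,\chi)-c(\zeta_h,\tilde y,\chi).$$
Lemma 5.1(c) gives $\|\mu_h\|_\infty\le\|\ell_h\|_*+C\|e_h\|_h\to0$, a contradiction.

In (5.8) the jump bound is immediate. Choose $w\in C_c^\infty(\Omega)^d$ with $\|w-\bar u\|_1\le\varepsilon$. By (5.3), for small $h$,
$$h^{1/2}\|u_h\|_\sharp\le Ch^{1/2}\|w\|_\sharp+C\|I_h(u_h-w)\|_h\le C\varepsilon.$$

Finally, write the difference of the upwind terms as
$$k_h(u_h,z_h-z_h',\cdot)+\big[k_h(u_h,z_h',\cdot)-k_h(u_h',z_h',\cdot)\big].$$
By Lemmas 5.1(b,c) and 5.2 and by (5.8), its $*$-norm is at most $C\varepsilon\|z_h-z_h'\|_h$. For small $\varepsilon$ it is absorbed in (5.7), which proves (5.9). ∎

We shrink $\mathcal O$ so that $\|z(U)-\bar z\|_h\le\varepsilon/4$ on $\mathcal O$.

**Theorem 5.5 (Discrete states).** For small $h$ and every $U\in\mathcal O$, equation (5.1) has exactly one solution $z_h(U)\in\mathcal N_h$. It satisfies
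$$|||z_h(U)-z_h(U')|||\le C\|U-U'\|_0,\qquad\sup_{U\in\mathcal O}\|z_h(U)-z(U)\|_h\to0.$$

*Proof.* Uniqueness and the Lipschitz bound follow from (5.9) and Lemma 5.1(a).

Let $z=z(U)$. The functional $\ell_z(\psi)=A(z;\psi)-(U,v)$ vanishes on $Z$. It has the form $(G,\nabla\psi)+(g,\psi)$ with $G=(\nu(T)\nabla u,D\nabla y)$ and $g\in L^{3/2}$. Put
$$\omega_h=\|z-I_hz\|_h+\sup_{0\ne\psi\in Z_h}\ell_z(\psi)/\|\psi\|_h.$$
As $U$ ranges over $\mathcal O$, the fields $\nabla z$ and $G$ stay in compact subsets of $L^2$, and $g$ stays bounded in $L^{3/2}$. By (5.4), $\omega_h\to0$ uniformly.

Define $\hat z=(I_hu,\hat y)\in Z_h^D$ by
$$(D\nabla\hat y,\nabla\chi)+c(u,y,\chi)=0\qquad\forall\chi\in V_h^2.$$
Then $(D\nabla(I_hy-\hat y),\nabla\chi)=\ell_z(0,\chi)$, so $\|z-\hat z\|_h\le C\omega_h$. The residual of $\hat z$ in (5.1) has three parts.

- The transport part is $c(I_hu-u,\hat y,\chi)+c(u,\hat y-y,\chi)$. Its $*$-norm is $O(\omega_h)$ by Lemma 5.1(c).
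- The upwind part has $*$-norm $O(\omega_h)$, by (5.5) with $w'=0$ and Lemma 5.1(c).
- The momentum part is $\ell_z(v,0)+A(\hat z;(v,0))-A(z;(v,0))$, and Lemma 5.1(a) applies.

Thus the residual has $*$-norm at most $C\hat\omega_h$, where
$$\hat\omega_h=\omega_h+\|(\nu(\hat T)-\nu(T))\nabla u\|_0.$$
By (DC) and compactness, $\hat\omega_h\to0$ uniformly in $U$.

The map $z_h\mapsto A_h(z_h;\cdot)\in Z_h'$ is continuous and injective on $\mathcal N_h$. By invariance of domain it is open on the interior. For small $h$ we have $\|\hat z-\bar z\|_h\le\varepsilon/2$. So by (5.9) the image of $\partial\mathcal N_h$ avoids an open ball of radius $c\varepsilon$ around $A_h(\hat z;\cdot)$. The image of $\mathcal N_h$ is relatively open and closed in this ball, and hence contains it. For small $h$ the ball contains the load. This proves existence, and (5.9) gives

$$\|z_h(U)-z(U)\|_h\le C\hat\omega_h.\tag{5.10}$$

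∎

### 5.3. A priori error analysis

Assume ($R_\delta$). Put $q=6/(3-2s)\in(3,6]$ and $r=6/(5-2s)$. Then
$$H^s\subset L^q,\qquad L^r\subset H^{s-1},\qquad1/3+1/q=1/r.$$
Multiplication by a function in $W^{1,3}\cap L^\infty$ is bounded on $L^2$ and on $H^1$. It is therefore bounded on $H^s$ and on $H^{s-1}=(H^{1-s})'$.

We call $\ell(w)=(G,\nabla w)+(g,w)$ *regular of size* $M$ if $\|G\|_s+\|g\|_{L^r}\le M$. As a distribution it then belongs to $H^{s-1}$. By (5.4),

$$|\ell(w)|\le CMh^s\|w\|_h\qquad\text{whenever }w\in W_h,\ \ell(w^c)=0.\tag{5.11}$$

**Lemma 5.6 (Regularity).** Assume ($R_\delta$), and let $z=z(U)$ with $U\in\mathcal O$. Let $\ell$ be regular of size one. The problems
$$A'(z)(\Theta,\cdot)=\ell,\qquad A'(z)(\cdot,\Psi)=\ell\qquad\text{on }Z$$
have unique solutions in $Z$. The functions $z,\Theta,\Psi$ are bounded in $H^{1+s}$, and their pressures in $H^s$, uniformly in $U$ and $\ell$. The functionals $A(z;\cdot)$, $A'(z)(\Theta,\cdot)$ and $A'(z)(\cdot,\Psi)$ are regular of bounded size.

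*Proof.* *An auxiliary problem.* Let $m\in W^{1,q}$ with $m\ge\nu_1$, let $b\in X$, and let $f\in H^{s-1}$. The equation $-\operatorname{div}(m\nabla v)+(b\cdot\nabla)v+\nabla(m\pi)=f$ is equivalent to
$$-\Delta v+\nabla\pi+m^{-1}\big[((b-\nabla m)\cdot\nabla)v+\pi\nabla m\big]=f/m.$$
The $L^r$ norm of the bracket is at most $C(\|\nabla v\|_{L^3}+\|\pi\|_{L^3})$, and $H^s$ is compactly embedded in $L^3$. So the left side is a compact perturbation of the Stokes operator
$$(X\cap H^{1+s})\times H^s\to H^{s-1},$$
which has index one. By the energy identity, its kernel is spanned by $(0,1/m)$. It is therefore onto, and the unique weak solution lies in $H^{1+s}\times H^s$.

Normalize $m\pi$ to have mean zero. Condition ($R_\delta$), Ehrling's inequality and the energy estimate give
$$\|v\|_{1+s}+\|m\pi\|_s\le C\|f\|_{s-1},$$
with $C$ uniform on bounded sets of $(m,b)$. The same argument, without pressure, applies to $L_b$ and $L_b^*$.

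*The state.* Apply this to $L_u(y-y^D)=-(u\cdot\nabla)y^D\in L^2$. Then apply it to the momentum equation with $m=\nu(T)$ and $b=u$.

*The linear problems.* Since $\nabla u\in L^3$, the operator $A'(z):Z\to Z'$ is bounded. Its block $L_u$ and its Schur complement $N'(u)$ have uniformly bounded inverses. So $\Theta=(\zeta,\mu)$ and $\Psi=(\varphi,\eta)$ exist and are bounded in $Z$.

For $\Theta$, we have $(\zeta\cdot\nabla)z\in L^2$, which gives $\mu\in H^{1+s}$. Then $\nu'(T)\mu_1\nabla u\in H^s$, which gives $\zeta\in H^{1+s}$. For $\Psi$, we have $(\nabla z)^\top\Psi\in L^2$, which gives $\varphi\in H^{1+s}$. Then $\nu'(T)\nabla u:\nabla\varphi\in L^r$, which gives $\eta\in H^{1+s}$. The same product estimates prove the last assertion. ∎

In this setting $A'(z)$ is uniformly bounded on $W_h\times W_h$. For $\tilde z-z,e,\psi\in W_h$ we also have

$$|(A'(\tilde z)-A'(z))(e,\psi)|\le C\|\tilde z-z\|_h\min\{\|e\|_h\|\psi\|_\sharp,\ \|e\|_\sharp\|\psi\|_h\}.\tag{5.12}$$

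Indeed, the viscous part of the integrand is at most
$$C\big(|\tilde T-T||\nabla\zeta|+|\mu||\nabla(\tilde u-u)|+|\tilde T-T||\mu||\nabla u|\big)|\nabla v|.$$
Both bounds follow from Hölder's inequality, $W_h\subset L^6$ and $\nabla u\in L^3$. The other terms are bounded by $C\|\tilde z-z\|_h\|e\|_h\|\psi\|_h$.

**Theorem 5.7 (State error).** Assume ($R_\delta$). For $U\in\mathcal O$, $z=z(U)$, $z_h=z_h(U)$ and every regular $\ell$ of size one,
$$\|z_h-z\|_h\le Ch^s,\qquad\|u_h\|_\sharp\le C,\qquad|\ell(z_h-z)|\le Ch^{2s}.$$
In particular, $\|z_h-z\|_0\le Ch^{2s}$.

*Proof.* By (5.11), $\omega_h\le Ch^s$. Also $\hat\omega_h\le\omega_h+C\|\hat T-T\|_{L^6}\|\nabla u\|_{L^3}\le C\omega_h$. So (5.10) gives the first bound. The second follows by applying (5.3) to $u_h-I_hu$.

Let $e=z_h-z$, so that $I_he\in Z_h$, and take $\Psi$ from Lemma 5.6. Apply (5.11) to $\ell-A'(z)(\cdot,\Psi)$, then the interpolation estimate, and then (5.12). This gives
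$$\ell(e)=A'(z)(e,I_h\Psi)+O(h^{2s})=A(z_h;I_h\Psi)-A(z;I_h\Psi)+O(h^{2s}).$$
By (5.1), the last difference equals
$$-k_h(u_h,z_h,I_h\Psi)-\ell_z(I_h\Psi-\Psi).$$
These terms are $O(h^{1+s})$ and $O(h^{2s})$, by (5.6) and (5.11) respectively. ∎

## 6. Numerical analysis of the adjoint equation

Given a discrete state $z_h$, the discrete adjoint $\Lambda_h=(\varphi_h,\eta_h)\in Z_h$ is defined by

$$B_h(e,\Lambda_h):=A'(z_h)(e,\Lambda_h)+k_h^*(e,\Lambda_h)=(z_h-z_d,e)\qquad\forall e\in Z_h,\tag{6.1}$$

where
$$k_h^*(e,\psi)=-(u_h,\nabla(e\cdot\psi))-k_h(u_h,\psi,e)+\tfrac12\big[k_h(\zeta,z_h,\psi)-k_h(-\zeta,z_h,\psi)\big].$$

**Remark 6.1.** This is the optimize-then-discretize adjoint of [1], with two corrections. First, the adjoint diffusion matrix is $D^\top$. Second, the equation printed in [1] contains $k_h(\zeta,z_h,\Lambda_h)$, which is not linear in the test function $\zeta$. We keep its odd part, which is linear. Testing with $\pm\zeta$ shows that, for symmetric $D$, every solution of the printed equation solves (6.1).

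### 6.1. Discrete stability properties

Since $\operatorname{div}u_h=0$ on each element,
$$(u_h,\nabla(e\cdot\psi))=\sum_E\int_E[(u_h\cdot n)\,e\cdot\psi].$$
Expand the jump by $[abc]=[a]b^+c^++a^-[b]c^++a^-b^-[c]$, with zero exterior traces on $\Gamma$. Each term contains a jump of mean zero, so the proof of (5.6) applies to it. Together with (5.6) itself, this gives for $e,\psi\in V_h$

$$|k_h^*(e,\psi)|\le Ch\big(|z_h|_J\|e\|_\sharp\|\psi\|_h+\|u_h\|_\sharp|e|_J\|\psi\|_h+\|u_h\|_\sharp\|e\|_h|\psi|_J\big).\tag{6.2}$$

For $z_h\in\mathcal N_h$, the right side is at most $C\varepsilon h^{1/2}\|e\|_h\|\psi\|_h$, by (5.3) and (5.8). We now fix $\varepsilon$ small enough, and $\mathcal O$ and $h_0$ accordingly. Lemma 5.1(b) and (5.7) then yield

$$|||e|||\le C\|B_h(e,\cdot)\|_*\qquad(e\in Z_h).\tag{6.3}$$

Thus (6.1) with $z_h=z_h(U)$ has a unique solution $\Lambda_h(U)$, and it depends continuously on $U\in\mathcal O$.

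### 6.2. A priori error analysis

Under ($R_\delta$), let $\Lambda(U)\in Z$ solve $A'(z)(\cdot,\Lambda)=(z-z_d,\cdot)$ with $z=z(U)$. Its first component is $\varphi(U)$ by (2.4). At $\bar U$, its second component is the function $\bar\eta$ of Remark 3.5.

**Theorem 6.2 (Adjoint error).**

(a) We have $\sup_{U\in\mathcal O}\|\varphi_h(U)-\varphi(U)\|_h\to0$.

(b) Under ($R_\delta$), uniformly for $U\in\mathcal O$,
$$\|\Lambda-\Lambda_h\|_h\le Ch^s,\qquad\|\Lambda_h\|_\sharp\le C,\qquad\|\Lambda-\Lambda_h\|_0\le Ch^{2s}.$$

*Proof.* (a) It suffices to consider sequences $h\to0$ and $U_h\rightharpoonup U$ in $\mathcal O$. Then $U_h\to U$ in $X'$. Hence $\varphi(U_h)\to\varphi:=\varphi(U)$ in $X$, and $z_h:=z_h(U_h)\to z:=z(U)$ in $\|\cdot\|_h$. Write $\Lambda_h=\Lambda_h(U_h)$.

Let $G_h\rightharpoonup G$ in $L^2$, and solve $B_h(e_h,\psi)=(G_h,\nabla v)$ on $Z_h$. By (6.3) and Lemma 5.1(a), $|||e_h|||\le C$. Also $k_h^*(e_h,I_h\psi)\to0$ for each $\psi\in Z$. By Lemma 5.3 and (2.4), $e_h$ converges in $L^4$ to the unique solution of $A'(z)(e,\psi)=(G,\nabla v)$. Therefore
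$$(G_h,\nabla\varphi_h)=B_h(e_h,\Lambda_h)=(z_h-z_d,e_h)\to(z-z_d,e)=(G,\nabla\varphi).$$
Constant sequences $G_h$ show that $\nabla\varphi_h\rightharpoonup\nabla\varphi$. The choice $G_h=\nabla\varphi_h$ then gives convergence of the norms, hence strong convergence.

(b) *Step 1: stability in the energy norm.* Given $e\in Z_h$, let $M=\sup_\psi B_h(e,\psi)/\|\psi\|_h$. Let $\mu^0\in V_h^2$ solve $(D\nabla\mu^0,\nabla\chi)=B_h(e,(0,\chi))$, and put $e^0=(0,\mu^0)$. Then $\|e^0\|_h\le CM$, and
$$\begin{aligned}B_h(e-e^0,\psi)={}&B_h(e,(v,0))-(\nu'(T_h)\mu_1^0\nabla u_h,\nabla v)+(F'(y_h)\mu^0,v)\\&-k_h^*(e^0,\psi)-c(u_h,\mu^0,\chi).\end{aligned}$$
Since $\|u_h\|_\sharp\le C$, Lemma 5.1(a) applies to the first line. Parts (b) and (c) of that lemma apply to the last two terms. By (6.3), $\|e\|_h\le CM$. As $Z_h$ is finite-dimensional, the transposed form satisfies the same inf-sup bound.

*Step 2: energy error.* Put $\Delta A=A'(z_h)-A'(z)$. The functional $\ell_\Lambda=A'(z)(\cdot,\Lambda)-(z-z_d,\cdot)$ is regular and vanishes on $Z$. For $e\in Z_h$,
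$$\begin{aligned}B_h(e,I_h\Lambda-\Lambda_h)={}&\Delta A(e,I_h\Lambda)+A'(z)(e,I_h\Lambda-\Lambda)+\ell_\Lambda(e)\\&+(z-z_h,e)+k_h^*(e,I_h\Lambda).\end{aligned}$$
Each term is $O(h^s)\|e\|_h$, by (5.3), (5.11), (5.12), (6.2) and Theorem 5.7. Step 1 gives the first bound, and (5.3) gives the second.

*Step 3: $L^2$ error.* Let $w=\Lambda-\Lambda_h$, and let $g\in L^2$ have norm one. Solve $A'(z)(\Theta,\cdot)=(g,\cdot)$ on $Z$. By Lemma 5.6, (5.11) and interpolation,
$$(g,w)=A'(z)(I_h\Theta,w)+O(h^{2s}).$$
The two adjoint equations give
$$A'(z)(I_h\Theta,w)=\ell_\Lambda(I_h\Theta-\Theta)+(z-z_h,I_h\Theta)+k_h^*(I_h\Theta,\Lambda_h)+\Delta A(I_h\Theta,\Lambda_h).$$
The first two terms are $O(h^{2s})$. The third is $O(h^{1+s})$ by (6.2), because all three jump seminorms are $O(h^s)$. By (5.12), the fourth is
$$\Delta A(\Theta,\Lambda)+\Delta A(I_h\Theta-\Theta,\Lambda)-\Delta A(I_h\Theta,w)=\Delta A(\Theta,\Lambda)+O(h^{2s}).$$

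Write $\Theta=(\zeta,\mu)$. Let $m_1,m_2$ be the bounded difference quotients of $\nu,\nu'$ between $T$ and $T_h$. Then
$$\begin{aligned}\Delta A(\Theta,\Lambda)={}&\big(T_h-T,(m_1\nabla\zeta+m_2\mu_1\nabla u_h):\nabla\varphi\big)+\big(\nabla(u_h-u),\nu'(T)\mu_1\nabla\varphi\big)\\&+c(u_h-u,\Theta,\Lambda)+c(\zeta,z_h-z,\Lambda)-((F'(y_h)-F'(y))\mu,\varphi).\end{aligned}$$
The fields $\nabla\zeta$ and $\nabla u_h$ are bounded in $L^3$, and $\nabla\varphi$ is bounded in $L^q$. The fields $\nu'(T)\mu_1\nabla\varphi$ and $\Lambda\otimes\zeta$ are bounded in $H^s$. Treating $F'$ by a difference quotient as well, we see that the right side is a regular functional of bounded size applied to $z_h-z$. It is $O(h^{2s})$ by Theorem 5.7. ∎

## 7. Numerical analysis of the control problem

We treat both control discretizations of [1].

- In the *explicit* one, the bounds $a_j,b_j$ are constants, and $\mathcal U_{h,ad}$ consists of the piecewise constant admissible controls.
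- In the *implicit* one, which is Hinze's variational discretization [18], $\mathcal U_{h,ad}=\mathcal U_{ad}$ and the bounds are arbitrary $L^2$ functions.

The discrete optimality system asks for $(\bar z_h,\bar\Lambda_h,\bar U_h)\in Z_h^D\times Z_h\times\mathcal U_{h,ad}$ satisfying (5.1), (6.1) and

$$(\lambda\bar U_h+\bar\varphi_h,V-\bar U_h)\ge0\qquad\forall V\in\mathcal U_{h,ad}.\tag{7.1}$$

The piecewise constant pressures $p_h,\xi_h$ of mean zero are recovered from (5.1) and (6.1) by the inf-sup stability of the Crouzeix–Raviart pair [16]. We write $p,\xi$ for the continuous pressures and $\bar\Lambda=(\bar\varphi,\bar\eta)$.

**Theorem 7.1 (Convergence and error estimates).** Let $\Omega$ be a Lipschitz polygon or polyhedron with quasi-uniform simplicial meshes. Let $(\bar u,\bar U)$ be stationary and nonsingular, and assume (SSC). There is $\rho>0$ such that, for all small $h$, the discrete optimality system has a solution with
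$$\|\bar z_h-\bar z\|_h+\|\bar U_h-\bar U\|_0\le\rho.$$
All such solutions have the following properties.

(a) As $h\to0$,
$$\|\bar z-\bar z_h\|_h+\|\bar\varphi-\bar\varphi_h\|_h+\|\bar U-\bar U_h\|_0\to0.$$

(b) If ($R_\delta$) holds, then

$$\|\bar U-\bar U_h\|_0+\|\bar z-\bar z_h\|_0+\|\bar\Lambda-\bar\Lambda_h\|_0\le\begin{cases}Ch&\text{(explicit)},\\Ch^{1+2\delta}&\text{(implicit)},\end{cases}\tag{7.2}$$

$$\|\bar z-\bar z_h\|_h+\|\bar\Lambda-\bar\Lambda_h\|_h+\|p-p_h\|_0+\|\xi-\xi_h\|_0\le Ch^{1/2+\delta}.\tag{7.3}$$

*Proof.* *Step 1: a localized inequality.* Put $\hat U=\bar U$ in the implicit case and $\hat U=\Pi_0\bar U$ in the explicit case. In the latter, (3.3) gives $\bar U_j=\max(a_j,\min(b_j,-\bar\varphi_j/\lambda))\in H^1$, so $\|\hat U-\bar U\|_0\le Ch$. For small $h$, the closed convex set $\mathcal K=\mathcal U_{h,ad}\cap\mathcal O$ contains $\hat U$.

Suppose $U_h\in\mathcal K$ satisfies

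$$(\lambda U_h+\varphi_h(U_h),V-U_h)\ge0\qquad\forall V\in\mathcal K.\tag{7.4}$$

Corollary 4.4 and (7.4) with $V=\hat U$ give
$$\tfrac\sigma2\|U_h-\bar U\|_0^2\le(\varphi(U_h)-\varphi_h(U_h),U_h-\bar U)+(\lambda U_h+\varphi_h(U_h),\hat U-\bar U).$$
The last term vanishes in the implicit case. In the explicit case it equals
$$((1-\Pi_0)\varphi_h(U_h),\Pi_0\bar U-\bar U)=O(h^2),$$
because $\|\varphi_h(U_h)\|_h$ is bounded. Hence

$$\|U_h-\bar U\|_0\le C\|\varphi(U_h)-\varphi_h(U_h)\|_0+\begin{cases}Ch&\text{(explicit)},\\0&\text{(implicit)}.\end{cases}\tag{7.5}$$

The right side tends to zero by Theorem 6.2(a).

*Step 2: existence and convergence.* Let $P_{\mathcal K}$ be the $L^2$ projection onto $\mathcal K$. The map $U\mapsto P_{\mathcal K}(-\varphi_h(U)/\lambda)$ is continuous on $\mathcal K$. Its range is relatively compact, since $\varphi_h(U)$ stays in a bounded subset of $X_h$. By Schauder's theorem it has a fixed point, which solves (7.4).

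By (7.5), this point is interior to $\mathcal O$ for small $h$. By convexity it then satisfies (7.1).

Choose $\rho$ smaller than both $\varepsilon$ and the radius of $\mathcal O$. Every solution within distance $\rho$ has $\bar z_h=z_h(\bar U_h)$ and satisfies (7.4). Now (7.5) and Theorems 5.5 and 6.2(a) prove (a). They also show that the solution just constructed lies within distance $\rho$.

*Step 3: rates.* The control estimate follows from (7.5) and Theorem 6.2(b). The map $U\mapsto z(U)$ is Lipschitz into $H^1$. For $z=z(U)$ and $e\in Z$,
$$A'(z)(e,\Lambda(U)-\bar\Lambda)=(z-\bar z,e)-(A'(z)-A'(\bar z))(e,\bar\Lambda).$$
So (5.12) gives $\|\Lambda(U)-\bar\Lambda\|_1\le C\|U-\bar U\|_0$. The state and adjoint estimates follow from Theorems 5.7 and 6.2 at $U=\bar U_h$ and the triangle inequality.

*Step 4: pressures.* Let $v\in V_h^d$ and $\psi=(v,0)$. The functionals
$$\begin{aligned}\ell(v)&=A(\bar z;\psi)-(p,\operatorname{div}v)-(\bar U,v),\\ \ell^*(v)&=A'(\bar z)(\psi,\bar\Lambda)-(\xi,\operatorname{div}v)-(\bar u-u_d,v)\end{aligned}$$
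are regular and vanish on $H_0^1(\Omega)^d$. We have
$$\begin{aligned}(p_h-p,\operatorname{div}v)={}&A(\bar z_h;\psi)-A(\bar z;\psi)+k_h(\bar u_h,\bar z_h,\psi)+(\bar U-\bar U_h,v)+\ell(v),\\(\xi_h-\xi,\operatorname{div}v)={}&(A'(\bar z_h)-A'(\bar z))(\psi,\bar\Lambda_h)+A'(\bar z)(\psi,\bar\Lambda_h-\bar\Lambda)\\&+k_h^*(\psi,\bar\Lambda_h)+(\bar u-\bar u_h,v)+\ell^*(v).\end{aligned}$$
Both right sides are $O(h^s)\|v\|_h$, by Step 3, (5.6), (5.11), (5.12), (6.2) and $\nabla\bar u\in L^3$. The discrete inf-sup condition bounds $\|p_h-\Pi_0p\|_0$ and $\|\xi_h-\Pi_0\xi\|_0$ by $Ch^s$. Since $p,\xi\in H^s$, (7.3) follows. ∎

## 8. Sharpness of the rate

Let $\Omega$ be a polygon with exactly one reentrant corner, placed at the origin, of angle $\omega\in(\pi,2\pi)$. Let $\alpha$ be the smallest positive root of
$$\sin^2(\alpha\omega)=\alpha^2\sin^2\omega.$$
We use the following classical facts [14, 15, 19].

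- We have $1/2<\alpha<\pi/\omega$, and $\alpha$ takes every value in $(1/2,1)$ as $\omega$ varies.
- The shift estimates in ($R_\delta$) hold for $1/2<s<\alpha$.
- There is $\beta\in(\alpha,1)$ such that every Stokes velocity with $L^2$ load is a multiple of $\phi$ plus an $H^{1+\beta}$ function. The coefficient of $\phi$ is a bounded linear functional of the load.

Here $\phi=\operatorname{curl}\big(m(|x|)\,|x|^{1+\alpha}\Phi(\arg x)\big)\in X$, with $\Phi\ne0$ analytic and $m$ any smooth cutoff of small support that equals one near zero. The field $\phi$ is itself a Stokes velocity with $L^2$ load.

**Theorem 8.1 (Lower bound).** On this polygon there are data and a pair $(\bar u,\bar U)$ satisfying the hypotheses of Theorem 7.1(b) for every $\delta\in(0,\alpha-1/2)$, such that the implicit approximations of that theorem satisfy
$$\|\bar U-\bar U_h\|_0\ge ch^{2\alpha}\qquad\text{for all small }h.$$

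The mechanism is corner pollution, as in Wahlbin [20]. Identity (8.1) below is of the type used by Armentano and Durán [21] for eigenvalues.

*Proof.* *The data.* Take $\nu=1$, $\mathbf K=I$, $D=I$, $F=0$ and $y^D=y_d=0$. Let $a_0(v,w)=(\nabla v,\nabla w)+(v,w)$. For $g\in L^2$, let $w_g\in X$ solve $a_0(w_g,\cdot)=(g,\cdot)$.

The coefficient of $\phi$ in $w_g$ is a nonzero bounded functional of $g$, independent of the cutoff. Choose $g\in C_c^\infty(\Omega)^2$ for which it equals one, and put $\Omega_0=\operatorname{supp}g$. Then choose the cutoff so that $\operatorname{supp}\phi$ is disjoint from $\Omega_0$. Write $\phi=w_f$ with $f\in L^2$, and set
$$u_d=-f,\qquad b_j=-a_j=\mathbf 1_{\Omega_0}.$$

The pair $(\bar u,\bar U)=(0,0)$ is nonsingular, and it is stationary with $\bar\varphi=\phi$. On $\mathcal C$,
$$Q(\zeta,V)=\|\zeta\|_0^2+\lambda\|V\|_0^2-2c(\zeta,\zeta,\phi)\ge(\lambda-C)\|V\|_0^2.$$
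So (SSC) holds if we fix $\lambda$ large.

*Pollution in the linear problem.* Put $w=w_g$. Let $\phi_h,w_h\in X_h$ be the discrete solutions for $a_0$ with loads $f,g$. From $\nabla I_h=\Pi_0\nabla$ we obtain

$$a_0(\phi-\phi_h,w-w_h)=(g,\phi_h-\phi)+(f-\phi_h,w-I_hw)+(g-w_h,\phi-I_h\phi).\tag{8.1}$$

The last two terms are $O(h^{1+s})$ for every $s<\alpha$, hence $o(h^{2\alpha})$. Since $w-\phi\in H^{1+\beta}$, estimate (5.4) and coercivity give
$$\|(w-w_h)-(\phi-\phi_h)\|_h\le Ch^\beta.$$

On the other hand,
$$\|\phi-\phi_h\|_h\ge\|\nabla\phi-\Pi_0\nabla\phi\|_0\ge ch^\alpha.$$
To see the last inequality, take an element with a vertex at the origin and rescale it by $1/h$. It then lies in a compact family of nondegenerate triangles. On each of these, the homogeneous singular gradient, of degree $\alpha-1$, is not constant.

Since $(g,\phi)=0$, identity (8.1) now gives $(g,\phi_h)\ge ch^{2\alpha}$.

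*The control error.* As $z_h(0)=0$, Theorem 5.5 gives $\|\bar z_h\|_h\le C\|\bar U_h\|_0$. Test (6.1) with $(\zeta,0)$, and use (6.2), (5.3) and $\|\bar\Lambda_h\|_h\le C$. This yields
$$|a_0(\zeta,\bar\varphi_h-\phi_h)|\le C\|\bar U_h\|_0\|\zeta\|_h\qquad(\zeta\in X_h).$$
Hence $\|\bar\varphi_h-\phi_h\|_0\le C\|\bar U_h\|_0$.

By (7.3) and (5.3), $\|\bar\varphi_h-I_h\phi\|_\infty\to0$. Also $I_h\phi=0$ on $\Omega_0$ for small $h$. So the bounds are inactive on $\Omega_0$, and (7.1) gives $\bar\varphi_h=-\lambda\bar U_h$ there. Therefore
$$ch^{2\alpha}\le(g,\phi_h)=-\lambda(g,\bar U_h)+(g,\phi_h-\bar\varphi_h)\le C\|\bar U_h\|_0.\qquad∎$$

Given $\delta<1/2$, we may choose $\alpha$ arbitrarily close to $1/2+\delta$ from above. Thus no exponent larger than $1+2\delta$ is possible in the implicit case of (7.2). On an L-shaped domain $2\alpha\approx1.089<3/2$. By (7.5), an estimate $\|\bar\varphi_h-\varphi(\bar U_h)\|_0=O(h^{3/2+\delta})$ is therefore false there.

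## References

[1] J. Tushar, A. Khan, M. T. Mohan, *Optimal control of stationary doubly diffusive flows in bounded Lipschitz domains: analysis and numerical approximation*, arXiv:2308.02178.

[2] J. Tushar, A. Khan, M. T. Mohan, *Non-conforming structure preserving finite element method for doubly diffusive flows on bounded Lipschitz domains*, arXiv:2403.10282.

[3] R. Bürger, P. E. Méndez, R. Ruiz-Baier, *On H(div)-conforming methods for double-diffusion equations in porous media*, SIAM J. Numer. Anal. 57 (2019).

[4] F. Tröltzsch, D. Wachsmuth, *Second-order sufficient optimality conditions for the optimal control of Navier–Stokes equations*, ESAIM Control Optim. Calc. Var. 12 (2006).

[5] M. Costabel, *On the limit Sobolev regularity for Dirichlet and Neumann problems on Lipschitz domains*, arXiv:1711.07179.

[6] E. Casas, M. Mateos, J.-P. Raymond, *Error estimates for the numerical approximation of a distributed control problem for the steady-state Navier–Stokes equations*, SIAM J. Control Optim. 46 (2007).

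[7] F. Fuica, N. Jork, *Error estimates for an unregularized optimal control problem for the stationary Navier–Stokes equations*, arXiv:2605.01633.

[8] B. Vexler, *Optimal control of nonmonotone semilinear elliptic equations with possibly singular linearizations*, arXiv:2611.36641.

[9] J. F. Bonnans, A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, 2000.

[10] A. H. Schatz, *An observation concerning Ritz–Galerkin methods with indefinite bilinear forms*, Math. Comp. 28 (1974).

[11] F. Brezzi, J. Rappaz, P.-A. Raviart, *Finite dimensional approximation of nonlinear problems. Part I: Branches of nonsingular solutions*, Numer. Math. 36 (1980).

[12] S. A. Lorca, J. L. Boldrini, *Stationary solutions for generalized Boussinesq models*, J. Differential Equations 124 (1996).

[13] G. Stampacchia, *Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus*, Ann. Inst. Fourier 15 (1965).

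[14] M. Dauge, *Elliptic Boundary Value Problems on Corner Domains*, Lecture Notes in Math. 1341, Springer, 1988.

[15] M. Dauge, *Stationary Stokes and Navier–Stokes systems on two- or three-dimensional domains with corners. Part I: Linearized equations*, SIAM J. Math. Anal. 20 (1989).

[16] M. Crouzeix, P.-A. Raviart, *Conforming and nonconforming finite element methods for solving the stationary Stokes equations I*, RAIRO 7 (1973).

[17] R. Verfürth, P. Zanotti, *A quasi-optimal Crouzeix–Raviart discretization of the Stokes equations*, SIAM J. Numer. Anal. 57 (2019); arXiv:1812.04889.

[18] M. Hinze, *A variational discretization concept in control constrained optimization: the linear-quadratic case*, Comput. Optim. Appl. 30 (2005).

[19] V. A. Kozlov, V. G. Maz'ya, J. Rossmann, *Spectral Problems Associated with Corner Singularities of Solutions to Elliptic Equations*, AMS, 2001.

[20] L. B. Wahlbin, *On the sharpness of certain local estimates for $H_0^1$ projections into finite element spaces: influence of a reentrant corner*, Math. Comp. 42 (1984).

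[21] M. G. Armentano, R. G. Durán, *Asymptotic lower bounds for eigenvalues by nonconforming finite element methods*, Electron. Trans. Numer. Anal. 17 (2004).
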